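\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\NE}{\bm{\mathrm{H}}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bI}{\bm{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Exact moment matching for simple graphs and the limits of moment approximations to von Neumann graph entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many fast approximations of the von Neumann graph entropy (VNGE) replace the Laplacian spectrum by a few of its moments. We determine how much this loses for simple unweighted graphs. The main result is an exact matching theorem. Any two simple graphs of the same order, each with $m$ edges and purity at most $P$, can be given identical first $k$ Laplacian moments by attaching to each a graph with $O_\eps(m\sqrt{k^3P}+k^{3+\eps})$ edges. This is optimal up to a constant factor for bounded-degree graphs whose purities differ by a constant factor, when $4\le k\le m^{1/3-\eps}$. For $2\le k\le n^{1/3-\eps}$, we then show that the largest VNGE gap between connected simple graphs on $n$ vertices with the same first $k$ moments is $\min\{\frac12\ln n,\ln(n/k^3)\}+O(\ln\ln n)$. On these graphs, $n^{1/6}$ exact moments and the largest eigenvalue are therefore no better, in the worst case and to leading order, than the guess $\frac34\ln n$.
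\end{abstract}

\end{frontmatter}

\section{Introduction}

Large networks are often compared through numerical summaries of their spectra. One such summary is the von Neumann graph entropy \cite{BGS}, which is used to measure structural complexity and to define distances between networks \cite{DNAL,FINGER}. Diagonalization is too slow at this scale, so the entropy is commonly replaced by a formula in a few traces of powers of the Laplacian \cite{FINGER,CHHS,MRT}. This article asks how accurate such a formula can be on simple graphs, however it is designed or trained.

\subsection{Von Neumann graph entropy}

All graphs below are finite, simple and unweighted. We write $\bL(G)$ for the combinatorial Laplacian of $G$. If $G$ has $m\ge1$ edges, its density matrix and its \emph{von Neumann graph entropy} (VNGE) are
\[
\bm\rho_G=\frac{\bL(G)}{2m},\qquad \NE(G)=\NE(\bm\rho_G)=-\tr(\bm\rho_G\ln\bm\rho_G).
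\]
The \emph{purity} of $G$ is $\tr\bm\rho_G^2$, and $\lambda_{\max}$ is the largest eigenvalue of $\bm\rho_G$. Two graphs are \emph{$k$-matched} if they have the same order and the same moments $\tr\bL^j$ for $1\le j\le k$. They then have the same number of edges and the same traces $\tr\bm\rho^j$ for $j\le k$.

We use two standard facts. The \emph{cone} over a graph is obtained by adding a vertex adjacent to all others. If the graph has Laplacian eigenvalues $0=\mu_1\le\dots\le\mu_N$, those of its cone are \cite{BH}
\begin{equation}\label{eq:cone}
0,\ \mu_2+1,\ \dots,\ \mu_N+1,\ N+1 .
\end{equation}
Also, for density matrices $\bm\rho=(1-\theta)\bm\rho_0+\theta\bm\rho_1$ with $0\le\theta\le1$, we have \cite{NC}
\begin{equation}\label{eq:mix}
0\le \NE(\bm\rho)-(1-\theta)\NE(\bm\rho_0)-\theta\NE(\bm\rho_1)\le-\theta\ln\theta-(1-\theta)\ln(1-\theta).
\end{equation}

\subsection{Moment approximations}

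Chen et al.\ \cite{FINGER} approximated VNGE from the purity and $\lambda_{\max}$. Choi, He, Hu and Shi \cite{CHHS}, whose work is our starting point, gave further formulas in $n$, the purity and $\lambda_{\max}$, fitted weighted means of them to data, and asked for error bounds. For arbitrary probability vectors, the joint range of entropy and purity was found by Harremo\"es and Tops\o e \cite{HT}. Higher moments enter through polynomial approximation \cite{KDSGD,BRS}. In particular, $k$ moments and $\lambda_{\max}$ give error at most $n\lambda_{\max}/(4(k^2-1))$ \cite{BRS}. Bounds of this kind improve when the largest eigenvalues are deflated, as Bhattacharjee et al.\ \cite{BJMMR} showed for Lanczos quadrature.

Lower bounds require pairs with equal moments. Pairs of measures with real weights are a standard tool \cite{WY}, and Jin et al.\ \cite{JMSS} constructed weighted graphs whose normalized adjacency moments are exponentially close. For simple graphs, exact matching is a system of $k$ Diophantine equations. Unions of stars or cliques reduce it to the Prouhet--Tarry--Escott problem, which has been applied to other graph invariants in \cite{AMZ}. However, the classical pigeonhole solution of that problem uses about $k^2$ integers \cite{BI}, whereas a sharp result here can afford only $O(k)$ eigenvalues of the largest size.

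We solve these equations by using each high-degree vertex for all $k$ moments. The resulting realization theorem (Theorem~\ref{thm:real}) has three consequences. In each, $\eps>0$ is fixed.

\begin{itemize}
\item[(1)] Any two graphs of the same order, each with $m$ edges and purity at most $P$, become $k$-matched after attaching $O_\eps(m\sqrt{k^3P}+k^{3+\eps})$ new edges (Theorem~\ref{thm:match}). Suppose the degrees are bounded, the purities differ by a constant factor, and $4\le k\le m^{1/3-\eps}$. Then the least number of edge changes needed is of order exactly $\sqrt{k^3m}$ (Corollary~\ref{cor:tight}).

\item[(2)] Simple graphs are as efficient for this purpose as arbitrary positive semidefinite matrices. Consider two graphs with at most $m$ edges and degrees at most $\Delta$. If matrices of total trace $T$ equalize their first $3k+\log_2(4m)$ moments, then graphs with $O_\eps(T+k\Delta+k^{3+\eps})$ edges equalize the first $k$ (Theorem~\ref{thm:transfer}).

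\item[(3)] For $2\le k\le n^{1/3-\eps}$, the largest VNGE gap between $k$-matched connected graphs of order $n$ is
\[
\min\Big\{\frac12\ln n,\ \ln\frac{n}{k^3}\Big\}+O(\ln\ln n),
\]
even if $\lambda_{\max}$ must also agree (Theorem~\ref{thm:entropy}).
\end{itemize}

The upper bound in (3) is a short deflation argument, and the substance lies in the construction. These results concern the information carried by moments, not running time. For instance, the entropy of the normalized degree sequence is within an absolute constant of VNGE \cite{LFW}. By (3), no function of the first $n^{1/3-\eps}$ moments has this property.

\section{Exact Moment Matching}\label{sec:main}

Let $\Pi_d$ be the space of real polynomials of degree at most $d$, and let $\delta_u(p)=p(u)$. Fix $k\ge2$. For a graph $X$ put
\[
\Lambda_X(p)=\tr p(\bL(X))-|V(X)|\,p(0).
\]
This functional ignores isolated vertices and is additive under disjoint union. A linear functional $\Lambda$ on $\Pi_k$ is \emph{graphic} if $\Lambda=\Lambda_X-\Lambda_Y$ on $\Pi_k$ for some graphs $X,Y$. The least total number of edges in such a pair is $\cost(\Lambda)$. Graphic functionals form an additive group on which $\cost$ is subadditive. We will bound the cost by the analytic quantity
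\[
W_b(\Lambda)=\max\{|\Lambda(p)|:\ p\in\Pi_k,\ |p(x)|\le x\text{ on }[0,b]\}.
\]

Until Theorem~\ref{thm:real}, $a$ is a fixed positive integer, $y$ is a real number larger than a suitable constant depending on $a$, and
\begin{equation}\label{eq:param}
k\le y^a,\qquad b=k^2y\le y^{2a+1}.
\end{equation}
Implied constants depend only on $a$. We write $\|p\|=\max_{[0,b]}|p|$, and $\|\Theta\|$ for the dual norm of a functional $\Theta$ on $\Pi_d$. For the classical inequalities of Markov and Bernstein, see \cite{BE}.

\begin{lemma}\label{lem:poly}
There are an absolute constant $c_0\ge1$ and a set $\cD$ of at most $5k$ integers in $(2y,b]$ with these properties.
\begin{itemize}
\item[(1)] If $p\in\Pi_k$ and $\xi\in\mathbb C$ is within distance $y$ of $[0,b]$, then $|p(\xi)|\le c_0\max_{\cD}|p|\le c_0\|p\|$.
\item[(2)] Every functional $\Theta$ on $\Pi_d$, $d\le k$, equals $\sum_{D\in\cD}c_D\delta_D$ for some real $c_D$ with $\sum|c_D|\le c_0\|\Theta\|$.
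\end{itemize}
\end{lemma}
\begin{proof}
(1) The interval $I=[2y+1,b-1]$ has length at least $b/3$. Let $\mu=\max_I|p|$. Every point within distance $4y$ of $I$ lies inside the Bernstein ellipse of $I$ with parameter $e^{7/k}$. Hence $|p|\le e^7\mu$ at these points, which include all $\xi$ in the statement.

Map the $4k+1$ points $\cos(i\pi/4k)$ affinely from $[-1,1]$ to $I$. By Bernstein's inequality for trigonometric polynomials, $|p|\ge(1-\pi/8)\mu$ at one of them. Round them to nearest integers to obtain $\cD$. By Cauchy's estimate this changes $p$ by $O(\mu/y)$. Thus $\max_\cD|p|\ge\mu/2$, and we may take $c_0=2e^7$.

(2) By (1), $|\Theta(p)|\le c_0\|\Theta\|\max_\cD|p|$. Apply the Hahn--Banach theorem.
\end{proof}

The construction has two stages. Stars approximate a graphic functional to within any fixed power of $1/y$. Switches then remove the error exactly.

\subsection{Stars}

In this subsection $r\ge2$ is an integer depending only on $a$. The first lemma rests on the classical solution of Markov's moment problem for bounded functions \cite{KN}, whose short proof we include.

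\begin{lemma}\label{lem:round}
Let $\Theta$ be a functional on $\Pi_d$, $d\le k$, with $\Theta(1)\in\mathbb Z$. Then $\Theta$ is a sum of $O(\|\Theta\|+k)$ terms $\pm\delta_u$ with real $u\in[0,b]$.
\end{lemma}
\begin{proof}
The case $d=0$ is immediate. Otherwise take $c_D$ from Lemma~\ref{lem:poly}(2) and put $f(x)=\sum_{D>x}c_D$. Then
\[
\Theta(p)=\Theta(1)p(0)+\int_0^b f(x)p'(x)\,dx .
\]
Consider the measurable functions $\psi:[0,b]\to[0,1]$ that have the same moments of orders $0,\dots,d-1$ as $f-\lfloor f\rfloor$. By weak compactness, one of them maximizes $\int\psi x^d$. Its vector of moments of orders $0,\dots,d$ lies on the boundary of the convex set of moment vectors of all $[0,1]$-valued functions. A supporting hyperplane gives a nonzero $g\in\Pi_d$ such that $\psi$ maximizes $\int\psi g$ among all $[0,1]$-valued functions. Hence $\psi$ is almost everywhere the indicator of $\{g>0\}$.

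We may therefore replace $f$ in the integral by the integer-valued step function $\lfloor f\rfloor+\psi$. Extended by zero outside $[0,b]$, it has total variation $O(\sum|c_D|+k)$. Integration by parts finishes the proof.
\end{proof}

\begin{lemma}\label{lem:int}
Let $\Theta$ be a functional on $\Pi_k$ with $\|\Theta\|=O(k)$ and $\Theta\big(\binom xi\big)\in\mathbb Z$ for $0\le i\le\min\{r,k\}$. There is a sum $\Theta'$ of $O(k)$ terms $\pm\delta_u$, with integers $u\in[0,b+r]$, such that $\Theta'=\Theta$ on $\Pi_1$ and $\|\Theta-\Theta'\|=O(ky^{-r})$.
\end{lemma}
\begin{proof}
Let $\nabla p(x)=p(x+1)-p(x)$. Markov's inequality gives $\|p'\|\le2\|p\|/y$ on $\Pi_k$. By Taylor's formula, $\|\nabla p\|\le(e^{2/y}-1)\|p\|\le3\|p\|/y$.

We show by induction on $i=0,\dots,r$ that
\begin{equation}\label{eq:ind}
\Theta=\Theta_i'+\Theta_i\circ\nabla^i .
\end{equation}
Here $\Theta_i'$ is a sum of $O(k)$ terms $\pm\delta_u$ at integers in $[0,b+r]$, and $\Theta_i$ is a functional on $\Pi_{k-i}$ of norm $O(k)$. For $i>k$ the second term is zero. Start with $\Theta_0=\Theta$ and $\Theta_0'=0$.

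Suppose \eqref{eq:ind} holds with $i<r$ and $i\le k$. Applying it to $\binom xi$ shows that $\Theta_i(1)\in\mathbb Z$. By Lemma~\ref{lem:round}, $\Theta_i$ is a sum of $O(k)$ terms $\pm\delta_u$. For each of them, apply Newton's formula to $q=\nabla^ip$:
\[
q(u)=q(\lfloor u\rfloor)+\sum_{l\ge1}\binom{u-\lfloor u\rfloor}{l}\big(\nabla^{l-1}(\nabla q)\big)(\lfloor u\rfloor).
\]
The first term is a signed sum of $2^i$ values of $p$ at integers in $[0,b+i]$. The binomial coefficients have modulus at most $1$. So the remainder is a functional of $\nabla q=\nabla^{i+1}p$ with norm at most $\sum_{l\ge1}(3/y)^{l-1}\le2$. This proves \eqref{eq:ind} for $i+1$. Finally take $\Theta'=\Theta_r'$.
\end{proof}

\begin{proposition}\label{prop:stars}
For every graphic $\Lambda$ there is a graphic $\Lambda'$ with
\[
\cost(\Lambda')=O(W_b(\Lambda)+k^3y),\qquad\|\Lambda-\Lambda'\|=O(ky^{-r}).
\]
\end{proposition}
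\begin{proof}
Put $W=W_b(\Lambda)$ and $s=\min\{r,k\}$. As $X,Y$ range over all graphs, the residues modulo $r!$ of $(\Lambda_X-\Lambda_Y)(x^j)$, $1\le j\le s$, form finitely many vectors. Fix one pair of graphs for each vector that occurs. This gives a graphic $\Lambda_0$ of cost $O(1)$ such that $\Lambda_1=\Lambda-\Lambda_0$ satisfies $r!\mid\Lambda_1(x^j)$ for $j\le s$. Hence $\Lambda_1\big(\binom xi\big)\in\mathbb Z$ for $i\le s$. The eigenvalues of the fixed graphs lie in $[0,b]$, so $W_b(\Lambda_1)\le W+O(1)$.

Apply Lemma~\ref{lem:poly}(2) to the functional $q\mapsto\Lambda_1(xq)$ on $\Pi_{k-1}$, whose norm is $W_b(\Lambda_1)$. We obtain
\[
\Lambda_1=\sum_{D\in\cD}w_D(\delta_D-\delta_0),\qquad\sum_{D\in\cD}D|w_D|=O(W+1).
\]
Put $\Lambda_2=\sum\lfloor w_D\rfloor(\delta_D-\delta_0)$. Then $\Theta=\Lambda_1-\Lambda_2$ has norm at most $10k$, and Lemma~\ref{lem:int} applies to it. The functional $\Lambda_3=\Lambda_2+\Theta'$ agrees with $\Lambda_1$ on $\Pi_1$ and satisfies $\|\Lambda_1-\Lambda_3\|=O(ky^{-r})$. It has the form
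\[
\Lambda_3=\sum_{u\ge1}n_u(\delta_u-\delta_0),\qquad n_u\in\mathbb Z,\qquad\sum_{u\ge1}u|n_u|=O(W+kb),
\]
where $u$ runs over integers.

For $u\ge2$, the star $K_{1,u-1}$ has nonzero eigenvalues $u$ and $1$, with multiplicities $1$ and $u-2$. Therefore
\[
\Lambda_3-\sum_{u\ge2}n_u\Lambda_{K_{1,u-1}}=h(\delta_1-\delta_0),\qquad|h|\le\sum u|n_u| .
\]
Applying both sides to the polynomial $x$ shows that $h$ is even, because $\Lambda_3(x)=\Lambda_1(x)$ and every Laplacian has even trace. Since $2\Lambda_{K_{1,2}}-\Lambda_{K_3}=2(\delta_1-\delta_0)$, the functional $\Lambda_3$ is graphic of cost $O(W+kb)$. Take $\Lambda'=\Lambda_0+\Lambda_3$.
\end{proof}

\subsection{Switches}

To a graphic $\Lambda=\Lambda_X-\Lambda_Y$ attach the series
\[
F_\Lambda=-\sum_{j=1}^k\Lambda(x^j)\frac{t^j}{j}\equiv\ln\frac{\det(\bI-t\bL(X))}{\det(\bI-t\bL(Y))},\qquad t=\frac{z}{(1+z)^2},
\]
regarded as a power series in $z$ modulo $z^{k+1}$. It is additive in $\Lambda$ and vanishes only for $\Lambda=0$. The variable $z$ is chosen so that our estimates for long paths do not depend on their length.

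A series $S=\sum S_iz^i$ defines the functional $\langle S,\sum p_i\xi^i\rangle=\sum S_ip_i$ on $\Pi_d$. Denote its norm by $\|S\|_d$. The series $1/(1-Dz)$ corresponds to $\delta_D$. Directly from the definition,
\begin{equation}\label{eq:shift}
|S(0)|\le\|S\|_d,\qquad\text{and}\qquad\|S/z\|_{d-1}\le b\|S\|_d\ \text{ if }S(0)=0 .
\end{equation}
If $S$ is analytic at $0$, then, on a sufficiently large circle,
\begin{equation}\label{eq:contour}
\langle S,p\rangle=\frac1{2\pi i}\oint S(1/\xi)\,p(\xi)\,\frac{d\xi}{\xi}.
\end{equation}
Let $\bm T_N$ be the $N\times N$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. The three-term recurrence for its characteristic polynomial gives
\begin{equation}\label{eq:toeplitz}
\det(t^{-1}\bI-\bm T_N)=z^{-N}\,\frac{1-z^{2N+2}}{1-z^2}.
\end{equation}

\begin{lemma}\label{lem:series}
Let $\Lambda$ be graphic and $1\le j\le k$.
\begin{itemize}
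\item[(1)] $\|F_\Lambda\|_k=O(b\|\Lambda\|)$.
\item[(2)] If $F_\Lambda=cz^j+O(z^{j+1})$, then $c$ is an integer, and $c$ is even when $j$ is odd.
\item[(3)] If $j$ is even, some graphic functional of cost $O(k)$ has series $\ln(1-z^j)$. Moreover $\|z^{-j}\ln(1-z^j)\|_{k-j}\le2c_0$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) The series $F_\Lambda$ is obtained by applying $\Lambda$ to the coefficients of $\ln(1-xt)$. Write $x=2+\zeta+\zeta^{-1}$. Then $1-xt=(1-\zeta z)(1-z/\zeta)/(1+z)^2$. Since $\Lambda(1)=0$, for $p\in\Pi_k$ we get
\[
\langle F_\Lambda,p\rangle=-\Lambda\big(Q(\zeta)+Q(\zeta^{-1})\big),\qquad Q(\zeta)=\int_0^\zeta\frac{p(u)-p(0)}{u}\,du ,
\]
where $Q(\zeta)+Q(\zeta^{-1})$ is a polynomial in $x$ of degree at most $k$. For $x\in[0,b]$, both $\zeta^{\pm1}$ lie on the unit circle or in $[0,b]$. By Lemma~\ref{lem:poly}(1) and the maximum principle, the integrand is $O(\|p\|)$ on the unit disc and on $[1,b]$. Hence $Q(\zeta^{\pm1})=O(b\|p\|)$.

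(2) The quotient of determinants is a series in $t$ with integer coefficients, and it equals $1+ct^j+O(t^{j+1})$. Write a Laplacian as $\bm B\bm B^{\top}$, with $\bm B$ an oriented incidence matrix. Then $\det(\bI-t\bm B\bm B^\top)=\det(\bI-t\bm B^\top\bm B)$. The matrix $\bm B^\top\bm B$ is symmetric with diagonal entries $2$, so it is alternating modulo $2$. Its principal minors of odd order are therefore even. Thus both determinants, and their quotient, are series in $t^2$ modulo $2$.

(3) The nonzero Laplacian eigenvalues of the path on $i$ vertices are those of $\bm T_{i-1}$. By \eqref{eq:toeplitz}, this path has
\[
\det(\bI-t\bL)=(t/z)^{i-1}\,\frac{1-z^{2i}}{1-z^2}.
\]
Let $X$ consist of paths on $j/2$ and $2k$ vertices, and $Y$ of paths on $k$ and $k+j/2$ vertices. The quotient is $1-z^j$ modulo $z^{k+1}$. For the norm, use \eqref{eq:contour} on $|\xi|=y$ and Lemma~\ref{lem:poly}(1).
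\end{proof}

Put $\kappa=9a+6$ and $j_0=2\kappa+2$. A \emph{gain} is a power of two $g$ with $1\le g\le y^{3a+2}$. The largest power of two not exceeding $\sqrt y$ is at least $y^{1/3}$. Hence every gain is a product $g_1\cdots g_\kappa$ of positive integers $g_i\le\sqrt y$.

For $j_0\le j\le k$, define a graph $K=K(j,g)$ as follows. Take a path $w_1,\dots,w_{j-1}$ and, for $i=1,\dots,\kappa$, replace $w_{2i}$ by $g_i$ pairwise nonadjacent vertices, each joined to $w_{2i-1}$ and $w_{2i+1}$. This graph has $O(k+\sqrt y)$ edges and degrees at most $2\sqrt y$.

A \emph{switch of type $(j,g)$} at a vertex $v$ consists of two disjoint copies of $K(j,g)$ and two edges from $v$. One edge goes to $w_1$ in the first copy. The other goes to $w_{j-1}$, in the second copy when the switch is \emph{open} and in the first copy when it is \emph{closed}. A \emph{hub of degree $D$} is a graph consisting of a vertex $v$, any number of switches at $v$ up to $D/2$, and enough leaves to give $v$ degree exactly $D$.

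\begin{lemma}\label{lem:switch}
Let $D\in\cD$. Closing an open switch of type $(j,g)$ in a hub of degree $D$ changes $\ln\det(\bI-t\bL)$ by
\[
2(-1)^{j+1}g\,z^j\Big(\frac1{1-Dz}+E(z)\Big),\qquad E(0)=0,\quad\|E\|_{k-j}=O(y^{-1/2}).
\]
The estimate is uniform in $j$, $g$, $D$ and the types and states of the other switches.
\end{lemma}
\begin{proof}
Write $\xi=1/z$ and $x=1/t=\xi+2+z$. We work on
\[
\Omega=\{\xi\in\mathbb C:\ |\xi|\ge y,\ |\xi-D|\ge y\}.
\]
On $\Omega$, every matrix $\bm A$ of operator norm $O(\sqrt y)$ satisfies $\|(x\bI-\bm A)^{-1}\|=O(|z|)$.

\emph{The hub.} Let $\bm M$ be $\bL$ with the row and column of $v$ deleted, and let $\bm e$ be the indicator vector of the $D$ neighbours of $v$. Then
\[
\det(x\bI-\bL)=\Phi\det(x\bI-\bm M),\qquad\Phi=x-D-\bm e^\top(x\bI-\bm M)^{-1}\bm e .
\]
Since $\|\bm M\|=O(\sqrt y)$, we have $\Phi=\xi-D+O(1+D|z|)$. Using $D\le|\xi|+|\xi-D|$, we get
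\begin{equation}\label{eq:Phi}
\Phi=(\xi-D)\big(1+O(1/y)\big)\quad\text{on }\Omega,
\end{equation}
whatever the states of the switches.

\emph{The graph $K$.} Let $\alpha,\alpha',\tau$ be the entries of $(x\bI-\bL(K))^{-1}$ in positions $(w_1,w_1)$, $(w_{j-1},w_{j-1})$ and $(w_1,w_{j-1})$. All three are $O(|z|)$. The vectors that are constant on the copies of each $w_{2i}$ form an invariant subspace of $\bL(K)$. In its natural orthonormal basis, $\bL(K)$ acts as a tridiagonal matrix $\bm J$ of order $j-1$, whose superdiagonal entries have product $(-1)^jg$. By Cramer's rule, $\tau=(-1)^jg/\det(x\bI-\bm J)$.

The matrix $\bm J-\bm T_{j-1}$ has rank at most $2\kappa+2$ and norm $O(\sqrt y)$. Hence
\[
\frac{\det(x\bI-\bm J)}{\det(x\bI-\bm T_{j-1})}=\det\big(\bI-(x\bI-\bm T_{j-1})^{-1}(\bm J-\bm T_{j-1})\big)=1+O(\sqrt y\,|z|).
\]
Together with \eqref{eq:toeplitz} this gives, uniformly in $j$,
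\begin{equation}\label{eq:tau}
\tau=(-1)^jg\,z^{j-1}\big(1+O(\sqrt y\,|z|)\big).
\end{equation}

\emph{Closing the switch.} The block of $\bm M$ belonging to the switch is $\bL(K\sqcup K)+\bm U\bm U^\top$, where the two columns of $\bm U$ are the coordinate vectors of the two neighbours of $v$. Let $\bm R=\bm U^\top(x\bI-\bL(K\sqcup K))^{-1}\bm U$. Then
\[
\bm R=\begin{pmatrix}\alpha&\sigma\\ \sigma&\alpha'\end{pmatrix},
\]
with $\sigma=0$ for the open switch and $\sigma=\tau$ for the closed one. The block contributes the factor $\det(x\bI-\bL(K))^2\det(\bI-\bm R)$ to $\det(x\bI-\bm M)$. By the Woodbury identity, its contribution to $\bm e^\top(x\bI-\bm M)^{-1}\bm e$ is
\[
\bm 1^\top\bm R(\bI-\bm R)^{-1}\bm 1=\frac{2-\alpha-\alpha'+2\sigma}{(1-\alpha)(1-\alpha')-\sigma^2}-2 .
\]
So closing the switch multiplies $\det(x\bI-\bL)$, and hence $\det(\bI-t\bL)$, by
\[
\big(1+O(|\tau|^2)\big)\Big(1-\frac{2\tau(1+O(|z|))}{\Phi}\Big),
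\]
where $\Phi$ is taken before the closing. This rational function is $1+O(y^{-2})$ on $\Omega$, so its principal logarithm is analytic there. By \eqref{eq:param}, \eqref{eq:Phi}, \eqref{eq:tau} and $j\ge j_0\ge5a+6$,
\[
|\tau\Phi|=O(gb|z|^{j-2})=O(|z|).
\]
The logarithm is therefore $-(2\tau/\Phi)(1+O(|z|))$. By \eqref{eq:Phi} and \eqref{eq:tau}, it equals
\[
2(-1)^{j+1}g\,z^j\,\frac{1+\omega(\xi)}{1-Dz},
\]
where $\omega$ is analytic and $O(y^{-1/2})$ on $\Omega$. All the relative errors tend to $0$ as $\xi\to\infty$, so $\omega(\infty)=0$.

Put $E=\omega/(1-Dz)$. By \eqref{eq:contour}, $\langle E,p\rangle$ is the integral of $\omega(\xi)p(\xi)/(2\pi i(\xi-D))$ over a large circle. Move the contour to the two circles of radius $y$ centred at $0$ and $D$. On them $|\xi-D|\ge y$ and $|p|\le c_0\|p\|$. Hence $\|E\|_{k-j}\le2c_0\sup_\Omega|\omega|$.
\end{proof}

\subsection{Realization}

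\begin{proposition}\label{prop:exact}
Let $r_0=(2a+1)(j_0+1)+1$. Every graphic $\Lambda$ with $\|\Lambda\|\le y^{-r_0}$ has cost $O(k^3y)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:series}(1) and \eqref{eq:param}, $b^{j_0}\|F_\Lambda\|_k<1$. Apply \eqref{eq:shift} and Lemma~\ref{lem:series}(2) repeatedly. The coefficients of $F_\Lambda$ of order below $j_0$ are, one after another, integers of modulus less than $1$, so they vanish. If $k<j_0$, then $\Lambda=0$. Otherwise $F_\Lambda=z^{j_0}S$ with $\|S\|_{k-j_0}\le1$.

\emph{The initial graphs.} Put $B=31kb$ and $R=\lceil\log_2(2B)\rceil$. For each $D\in\cD$, take $R$ open switches of every type $(j,g)$. Their number is $s=O(k\ln^2y)$. Distribute them over $\lceil s/\lfloor D/2\rfloor\rceil$ hubs of degree $D$. Let $X$ and $Y$ be two copies of the disjoint union of all these hubs, over all $D\in\cD$. Each has
\[
O\big(k\,(b+s(k+\sqrt y))\big)=O(k^3y)
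\]
edges. We modify $X$ and $Y$ until the residual $\Lambda-(\Lambda_X-\Lambda_Y)$ vanishes. The residual is always graphic and initially equals $\Lambda$.

\emph{Stage $j$, for $j=j_0,\dots,k$.} Write $\|\cdot\|$ for $\|\cdot\|_{k-j}$. At the start of the stage, the residual has series $z^jS$ with $\|S\|\le B$. By Lemma~\ref{lem:series}(2), $S(0)$ is an integer. If it is odd, then $j$ is even, and we add to $X$ and $Y$ the paths of Lemma~\ref{lem:series}(3). In either case we now have $S(0)$ even and $\|S\|\le2B$.

Perform the following round $R$ times. By Lemma~\ref{lem:poly}(2), write
\[
S\equiv\sum_{D\in\cD}\frac{c_D}{1-Dz}\pmod{z^{k-j+1}},\qquad\sum|c_D|\le c_0\|S\| .
\]
Since $\sum c_D=S(0)$ is even, we can round each $c_D/2$ up or down to an integer $n_D$ so that $\sum2n_D=S(0)$. We have $|n_D|\le c_0B+1\le y^{3a+2}$, so $|n_D|$ is a sum of distinct gains. For each of these gains $g$, close one switch of type $(j,g)$ in a hub of degree $D$. Close it in $X$ or in $Y$, whichever makes its main term in Lemma~\ref{lem:switch} subtract $2g\operatorname{sgn}(n_D)/(1-Dz)$ from $S$.

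Apply Lemma~\ref{lem:switch} to the closings one at a time. The new residual has series $z^j\widetilde S$, where $\widetilde S(0)=0$ and, for large $y$,
\[
\|\widetilde S\|\le\sum|c_D-2n_D|+O(y^{-1/2})\sum|2n_D|\le\tfrac12\|S\|+15k .
\]
In particular $\|\widetilde S\|\le2B$, so the round can be repeated. A round uses at most one switch of each type for each $D$, so the supply suffices.

After $R$ rounds, $S(0)=0$ and $\|S\|\le1+30k\le31k$. If $j<k$, then \eqref{eq:shift} gives $\|S/z\|_{k-j-1}\le B$, as stage $j+1$ requires. After stage $k$ the residual is zero. Closing switches does not change the number of edges, and the added paths have $O(k^2)$ edges in total.
\end{proof}

\begin{theorem}\label{thm:real}
For every $\eps>0$ there is a constant $C_\eps$ such that, for all $k\ge2$, all $y\ge k^\eps$ and every graphic functional $\Lambda$ on $\Pi_k$,
\[
\cost(\Lambda)\le C_\eps\big(W_{k^2y}(\Lambda)+k^3y\big).
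\]
\end{theorem}
\begin{proof}
Let $a=\lceil1/\eps\rceil$. Since $W_b$ is nonincreasing in $b$, we may assume that $y$ exceeds any given constant depending on $a$. Proposition~\ref{prop:stars} with $r=r_0+a+1$ gives $\Lambda'$ with $\|\Lambda-\Lambda'\|\le y^{-r_0}$. Apply Proposition~\ref{prop:exact} to $\Lambda-\Lambda'$ and add the two costs.
\end{proof}

\section{Applications}

From now on, implied constants are absolute unless a dependence is indicated.

\subsection{Matching two given graphs}

\begin{theorem}\label{thm:match}
Let $G_1,G_2$ be graphs of the same order, each with $m\ge1$ edges and purity at most $P$. Let $k\ge2$ and $\eps>0$. There are connected graphs $Z_1,Z_2$ with
\[
O_\eps\big(m\sqrt{k^3P}+k^{3+\eps}\big)
\]
edges such that joining $Z_i$ to $G_i$ by a single suitable edge gives $k$-matched graphs $G_1^+,G_2^+$.
\end{theorem}
\begin{proof}
Put $M=4m^2P$, so that $4m\le\tr\bL(G_i)^2\le M$. Attach a pendant path with new vertices $v_1,\dots,v_k$ to any vertex of $G_i$, and let $\bL_i$ be the Laplacian of the result. Then $\tr(\bL_i+\bL_i^2)=O(M+k)$. Define on $\Pi_k$
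\[
\Lambda(p)=\tr p(\bL_2-\bI)-\tr p(\bL_1-\bI).
\]

We first check that $\Lambda$ is graphic. Let $(U\Theta)(p)=\Theta(p(x+1))$. Taking cones over two graphs of equal order and using \eqref{eq:cone} shows that $U$ preserves graphic functionals. Since $U-1$ is nilpotent on the dual of $\Pi_k$, the inverse $U^{-1}=\sum_{l=0}^k(1-U)^l$ preserves them too. As $U\Lambda$ is graphic, so is $\Lambda$.

Let $y=C\max\{\sqrt{M/k^3},k^\eps\}$ with a large absolute constant $C$. Then $b=k^2y\ge C\sqrt{kM}$ exceeds all eigenvalues of $\bL_1$ and $\bL_2$. Let $p=xq\in\Pi_k$ with $|q|\le1$ on $[0,b]$. By Lemma~\ref{lem:poly}(1) and Cauchy's estimate, $q'=O(1/y)$ on $[-1,b]$. Hence $f(x)=x(q(x)-q(0))$ satisfies $f'(x)=O(|x|/y)$ there, and
\[
|f(\lambda-1)-f(-1)|=O\big((\lambda+\lambda^2)/y\big)\qquad(0\le\lambda\le b).
\]
Since $\Lambda$ vanishes on $\Pi_1$, we have $\Lambda(p)=\Lambda(f-f(-1))$. Thus $W_b(\Lambda)=O((M+k)/y)$. By Theorem~\ref{thm:real}, $\Lambda=\Lambda_{X_1}-\Lambda_{X_2}$ for graphs with $T=O_\eps(\sqrt{k^3M}+k^{3+\eps})$ edges in total. After adjusting isolated vertices, they have a common order $N$ with $1\le N\le2T+1$.

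Form $G_i^+$ by adding $X_i$ and joining the end $v_k$ of the path to every vertex of $X_i$. Let $G_i^*$ be $G_i^+$ with the edges inside $X_i$ deleted. The vectors supported on $X_i$ with sum zero form an invariant subspace, on which $\bL(G_i^+)$ acts as $\bL(X_i)+\bI$ and $\bL(G_i^*)$ acts as $\bI$. The two Laplacians agree on its orthogonal complement. Hence
\begin{equation}\label{eq:plus}
\tr p(\bL(G_i^+))=\tr p(\bL(G_i^*))+\tr p(\bL(X_i)+\bI)-Np(1).
\end{equation}

For $j\le k$, expand $\tr\bL(G_i^*)^j$ as a sum over closed walks, with pauses allowed. A walk that visits $v_k$ or one of its $N$ leaves cannot reach $G_i$, so these walks contribute equally for $i=1,2$. The contribution of the other walks does not depend on $N$. Comparing with $N=0$, we obtain for $p\in\Pi_k$
\[
\tr p(\bL(G_1^*))-\tr p(\bL(G_2^*))=\tr p(\bL_1)-\tr p(\bL_2)=-(U\Lambda)(p).
\]
The terms $\tr p(\bL(X_i)+\bI)$ in \eqref{eq:plus} differ by $(U\Lambda)(p)$. So $G_1^+$ and $G_2^+$ are $k$-matched.
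\end{proof}

Suppose that $k^3P\le m^{-\gamma}$ for a fixed $\gamma>0$. The rank of $\bL(G_i)$ is at most $m$, so $P\ge1/m$ and $k^3\le m^{1-\gamma}$. Theorem~\ref{thm:match} with $\eps=\gamma$ then adds only $O_\gamma(m^{1-\gamma/2})$ edges. By \eqref{eq:mix}, $\NE(G_i^+)=\NE(G_i)+o(1)$ as $m\to\infty$. Thus any two such graphs can be made indistinguishable by their first $k$ moments while their entropies barely move.

\subsection{Optimality}

The next bound allows edges to be inserted or deleted anywhere. Below, $T_d$ is the Chebyshev polynomial of degree $d$.

\begin{theorem}\label{thm:lower}
Let $G_1,G_2$ have degrees at most $\Delta$, and let $M=\max_i\tr\bL(G_i)^2>0$. Suppose that $|\tr\bL(G_1)^2-\tr\bL(G_2)^2|\ge\eta M$, where $0<\eta\le1$. Let $k\ge4$. If the graphs can be made $k$-matched by adding vertices and inserting or deleting at most $T$ edges in each, then
\[
T\ge c\min\big\{\sqrt{\eta k^3M},\ \eta^2M/\Delta\big\}
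\]
for an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $\bL_i$ and $\bL_i'$ be the Laplacians before and after the changes, on a common vertex set. Their difference has trace norm at most $2T$. By Lidskii's theorem \cite{Bhatia}, their ordered spectra are at $\ell^1$ distance at most $2T$. Put
\[
d=\lfloor k/4\rfloor,\qquad y=\max\{16\Delta/\eta,\ 8T/d^3\},\qquad b=d^2y .
\]
The eigenvalues of $\bL_i$ are at most $2\Delta\le b/2$. So $\bL_1'$ and $\bL_2'$ together have at most $8T/b\le d$ eigenvalues $\nu>b$. Define
\[
w(x)=\Big(1-\frac xb\Big)\prod_{\nu>b}\Big(1-\frac x\nu\Big),\qquad\psi(x)=\frac y2\Big(1-T_d\Big(1-\frac{2x}b\Big)\Big),\qquad p=\psi^2w .
\]
Then $\deg p\le3d+1\le k$ and $p(0)=0$. On $[0,b]$ we have
\[
0\le w\le1,\quad|w'|\le2/y,\quad0\le\psi\le y,\quad|\psi'|\le1,\quad|\psi''|\le2/y ,
\]
the last two by Markov's inequality. The function equal to $p$ on $[0,b]$ and to $0$ beyond $b$ is therefore $4y$-Lipschitz. It agrees with $p$ on all four spectra. Hence $|\tr p(\bL_i')-\tr p(\bL_i)|\le8yT$.

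Since $\psi(0)=0$ and $\psi'(0)=w(0)=1$, we also have $0\le x^2-p(x)\le4x^3/y$ on $[0,y/2]$. Thus $0\le\tr\bL_i^2-\tr p(\bL_i)\le8\Delta M/y\le\eta M/2$. As $\tr p(\bL_1')=\tr p(\bL_2')$, it follows that $\eta M\le32yT$. The two possible values of $y$ give the two terms of the minimum.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\Delta$ and $\eta,\eps>0$. Let $G_1,G_2$ have the same order, $m$ edges each and degrees at most $\Delta$. Suppose that one purity is at most $1-\eta$ times the other, and let $4\le k\le m^{1/3-\eps}$. With new vertices allowed, the least number of edge insertions and deletions that makes the graphs $k$-matched is $\Theta_{\Delta,\eta,\eps}(\sqrt{k^3m})$.
\end{corollary}
\begin{proof}
Here $4m\le M\le4\Delta m$ and $k^{3+\eps}\le\sqrt{k^3m}\le m$. Apply Theorems~\ref{thm:match} and~\ref{thm:lower}.
\end{proof}

For an arbitrary pair of graphs, we can compare the construction with the relaxation in which any nonnegative real eigenvalues may be added.

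\begin{theorem}\label{thm:transfer}
Let $G_1,G_2$ have at most $m$ edges each, where $m\ge1$, and degrees at most $\Delta$. Let $k\ge2$ and $\eps>0$. Suppose that positive semidefinite matrices $\bm A_1,\bm A_2$ with $\tr\bm A_1+\tr\bm A_2\le T$ satisfy
\[
\tr\bL(G_1)^j+\tr\bm A_1^j=\tr\bL(G_2)^j+\tr\bm A_2^j\qquad\big(1\le j\le3k+\log_2(4m)\big).
\]
Then $G_1\sqcup X_1$ and $G_2\sqcup X_2$ are $k$-matched for some graphs $X_1,X_2$ with $O_\eps(T+k\Delta+k^{3+\eps})$ edges.
\end{theorem}
\begin{proof}
Let $\Lambda=\Lambda_{G_2}-\Lambda_{G_1}$, $y=\max\{T/k^3,8\Delta/k^2,k^\eps\}$ and $b=k^2y$. At most $k$ eigenvalues $\nu$ of $\bm A_1\oplus\bm A_2$ exceed $b$. Let $w=\prod_{\nu>b}(1-x/\nu)$ and $s=k+\lceil\log_2(4m)\rceil$. Let $\phi$ be $w$ times the Taylor polynomial of $1/w$ of degree $s-1$.

The Taylor coefficients of $1/w$ are nonnegative, so $0\le\phi\le1$ on $[0,b]$. On $[0,b/4]$, which contains both Laplacian spectra,
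\[
1-\phi\le2^{-s}/w(b/2)\le2^{k-s}\le1/(4m).
\]
Let $p\in\Pi_k$ satisfy $|p(x)|\le x$ on $[0,b]$. The hypothesis applies to $p\phi$, which vanishes at $0$ and at every $\nu>b$. Hence $|\Lambda(p\phi)|\le T$. Also $|\Lambda(p(1-\phi))|\le1$. Thus $W_b(\Lambda)\le T+1$. Apply Theorem~\ref{thm:real}, and equalize the orders with isolated vertices.
\end{proof}

\subsection{Error of moment approximations}

Let $\Gamma(n,k)$ be the maximum of $|\NE(G)-\NE(G')|$ over all $k$-matched connected graphs $G,G'$ of order $n\ge2$. We begin with the upper bounds. The second combines an integral representation used in \cite{BRS} with implicit deflation as in \cite{BJMMR}.

\begin{lemma}\label{lem:upper}
Let $n\ge2$.
\begin{itemize}
\item[(1)] Every connected graph $G$ of order $n$ has $\frac12\ln n-\ln2\le\NE(G)\le\ln n$.
\item[(2)] For $k\ge4$ we have $\Gamma(n,k)=O(n/k^3)$. If also $k^3\le n$, then $\Gamma(n,k)\le\ln(n/k^3)+O(1)$.
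\end{itemize}
\end{lemma}
\begin{proof}
(1) The upper bound is standard. Let $\bm S$ be the diagonal matrix of the degrees $d_v$. Since $\bL\preceq2\bm S$ and the logarithm is operator monotone \cite{Bhatia}, $\tr(\bL\ln\bL)\le\sum_vd_v\ln(2d_v)$. By concavity and $\sum_{uv\in E}d_ud_v\le2m^2$,
\[
\sum_vd_v\ln d_v=\sum_{uv\in E}\ln(d_ud_v)\le m\ln(2m).
\]
Hence $\NE(G)=\ln(2m)-\tr(\bL\ln\bL)/(2m)\ge\frac12\ln(m/2)$. Now use $m\ge n/2$.

(2) Let $\bm\rho,\bm\sigma$ be the two density matrices. For $s>0$ put $f_{\bm\rho}(s)=\sum\lambda/(\lambda+s)$, summed over the eigenvalues of $\bm\rho$. The identity $-x\ln x=\int_0^\infty\big(\frac x{x+s}-\frac x{1+s}\big)ds$ gives
\[
\NE(\bm\rho)-\NE(\bm\sigma)=\int_0^\infty\big(f_{\bm\rho}(s)-f_{\bm\sigma}(s)\big)\,ds .
\]
Put $d=\lfloor k/4\rfloor$. Fewer than $d$ eigenvalues $\nu$ of $\bm\rho$ exceed $1/d$. Let
\[
q(x)=T_d(1-2dx)\prod_{\nu>1/d}(1-x/\nu).
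\]
Then $|q|\le1$ on the spectrum of $\bm\rho$, and $q(-s)\ge1+2d^3s$. The function $\frac{x}{x+s}\big(1-q(x)^2/q(-s)^2\big)$ is a polynomial in $x$ of degree at most $k$, so it has the same trace at $\bm\rho$ and $\bm\sigma$. Dropping the nonnegative remainder for $\bm\sigma$, we get
\[
f_{\bm\rho}(s)-f_{\bm\sigma}(s)\le\frac{f_{\bm\rho}(s)}{q(-s)^2}\le\frac{\min\{n,1/s\}}{(1+2d^3s)^2}.
\]
The integral of the right side is at most $n/(2d^3)$. When $d^3\le n$, splitting it at $1/n$ and $1/d^3$ also bounds it by $\ln(n/d^3)+2$. Exchange $\bm\rho$ and $\bm\sigma$ to finish.
\end{proof}

\begin{theorem}\label{thm:entropy}
There is an absolute constant $C$ with the following property. Let $\eps>0$, let $n$ be sufficiently large in terms of $\eps$, and let $2\le k\le n^{1/3-\eps}$. Put $N=\min\{\sqrt n,\ n/k^3\}$. Then
\[
\ln N-3\ln\ln n-C\ \le\ \Gamma(n,k)\ \le\ \ln N+C .
\]
The lower bound is achieved by two graphs that also have the same $\lambda_{\max}$.
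\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound put
\[
m=\Big\lfloor\frac{n\ln n}{10}\Big\rfloor,\qquad u_1=\lceil\ln n\rceil,\qquad u_2=\Big\lfloor\frac N{\ln^2n}\Big\rfloor .
\]
For large $n$ we have $2\le u_1\le u_2$ and $u_2^2=o(n)$. Let $G_i$ consist of $\lfloor m/\binom{u_i}2\rfloor$ disjoint cliques of order $u_i$, together with enough disjoint edges to make $m$ edges in total. It has at most $2m/(u_i-1)+u_i^2\le n/3$ vertices. Add isolated vertices so that both graphs have order $\lfloor n/2\rfloor$.

All Laplacian eigenvalues of $G_i$ are at most $u_2$, so both purities are at most $u_2/(2m)$. Theorem~\ref{thm:match} makes the graphs $k$-matched by attaching
\[
O_\eps\big(\sqrt{k^3u_2m}+k^{3+\eps}\big)=o(n)
\]
edges and vertices. Add isolated vertices up to order $n-1$, and take cones. By \eqref{eq:cone}, the resulting connected graphs $\widehat G_1,\widehat G_2$ are $k$-matched, and both have largest Laplacian eigenvalue $n$. Hence they have the same $\lambda_{\max}$.

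The graph $\widehat G_i$ consists of the cliques, which have $m_i=m-o(n)$ edges, and $O(n)$ further edges. The nonzero Laplacian eigenvalues of the cliques all equal $u_i$, so their union has entropy $\ln(2m_i/u_i)$. The Laplacian is additive over edges, so \eqref{eq:mix} applies with $\theta=O(1/\ln n)$. It gives $\NE(\widehat G_i)=\ln(2m/u_i)+O(1)$. Therefore
\[
\NE(\widehat G_1)-\NE(\widehat G_2)=\ln(u_2/u_1)+O(1)=\ln N-3\ln\ln n+O(1).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:minimax}
Fix $0\le\beta\le1$, and let $k=n^{\beta+o(1)}$ with $k\ge2$. Among all functions of $n$, $m$, $\lambda_{\max}$ and $\tr\bm\rho_G^2,\dots,\tr\bm\rho_G^k$, the smallest worst-case error in approximating $\NE(G)$ on connected graphs of order $n$ is $(e(\beta)+o(1))\ln n$, where
\[
e(\beta)=\begin{cases}1/4,&0\le\beta\le1/6,\\ (1-3\beta)/2,&1/6\le\beta\le1/3,\\ 0,&1/3\le\beta\le1 .\end{cases}
\]
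\end{corollary}
\begin{proof}
The best function returns the midpoint of the range of entropies consistent with its arguments. Its worst-case error is half the largest such range. Apply Theorem~\ref{thm:entropy} for $\beta<1/3$ and Lemma~\ref{lem:upper}(2) for $\beta\ge1/3$.
\end{proof}

By Lemma~\ref{lem:upper}(1), the guess $\frac34\ln n$ has error at most $\frac14\ln n+\ln2$. The case $k=2$ of Corollary~\ref{cor:minimax} covers FINGER \cite{FINGER}, the Taylor, Modified Taylor and Radial Projection formulas of \cite{CHHS}, and all their weighted means. To leading order, none of them beats this guess in the worst case on connected graphs. Neither does any refinement that uses only the first $n^{1/6}$ moments and $\lambda_{\max}$.

\section{Final remarks}

The graphs constructed here contain vertices of very large degree. This is unavoidable, since the polynomial bound of \cite{BRS} gives error $O(\Delta/k^2)$ on connected graphs with degrees at most $\Delta$. Our results concern the worst case and do not conflict with good accuracy on particular data sets. Three questions remain open.

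\begin{itemize}
\item[(1)] Does Theorem~\ref{thm:real} hold for all $y\ge1$ with an absolute constant? This would extend Corollary~\ref{cor:tight} to all $4\le k\le m^{1/3}$.

\item[(2)] For $k\ge n^{1/3}$ we have proved only the upper bound $\Gamma(n,k)=O(n/k^3)$. What is the true order for simple graphs in this range?

\item[(3)] Switches create cycles. How many moments are needed to determine the VNGE of a tree to a given accuracy?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMZ} J.~Aliste-Prieto, A.~de Mier, J.~Zamora, On trees with the same restricted $U$-polynomial and the Prouhet--Tarry--Escott problem, arXiv:1509.09210.

\bibitem{BRS} M.~Benzi, M.~Rinelli, I.~Simunec, Computation of the von Neumann entropy of large matrices via trace estimators and rational Krylov methods, arXiv:2212.09642.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BJMMR} R.~Bhattacharjee, R.~Jayaram, C.~Musco, C.~Musco, A.~Ray, Improved spectral density estimation via explicit and implicit deflation, arXiv:2410.21690.

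\bibitem{BE} P.~Borwein, T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{BI} P.~Borwein, C.~Ingalls, The Prouhet--Tarry--Escott problem revisited, Enseign. Math. 40 (1994) 3--27.

\bibitem{BGS} S.~L.~Braunstein, S.~Ghosh, S.~Severini, The Laplacian of a graph as a density matrix: a basic combinatorial approach to separability of mixed states, Ann. Comb. 10 (2006) 291--317.

\bibitem{BH} A.~E.~Brouwer, W.~H.~Haemers, \emph{Spectra of Graphs}, Springer, 2012.

\bibitem{FINGER} P.-Y.~Chen, L.~Wu, S.~Liu, I.~Rajapakse, Fast incremental von Neumann graph entropy computation: theory, algorithm, and applications, arXiv:1805.11769.

\bibitem{CHHS} H.~Choi, J.~He, H.~Hu, Y.~Shi, Fast computation of von Neumann entropy for large-scale graphs via quadratic approximations, arXiv:1811.11087.

\bibitem{DNAL} M.~De Domenico, V.~Nicosia, A.~Arenas, V.~Latora, Structural reducibility of multilayer networks, Nat. Commun. 6 (2015) 6864.

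\bibitem{HT} P.~Harremo\"es, F.~Tops\o e, Inequalities between entropy and index of coincidence derived from information diagrams, IEEE Trans. Inform. Theory 47 (2001) 2944--2960.

\bibitem{JMSS} Y.~Jin, C.~Musco, A.~Sidford, A.~V.~Singh, Moments, random walks, and limits for spectrum approximation, in: Conference on Learning Theory, 2023.

\bibitem{KDSGD} E.-M.~Kontopoulou, G.-P.~Dexter, W.~Szpankowski, A.~Grama, P.~Drineas, Randomized linear algebra approaches to estimate the von Neumann entropy of density matrices, arXiv:1801.01072.

\bibitem{KN} M.~G.~Krein, A.~A.~Nudel'man, \emph{The Markov Moment Problem and Extremal Problems}, American Mathematical Society, 1977.

\bibitem{LFW} X.~Liu, L.~Fu, X.~Wang, Bridging the gap between von Neumann graph entropy and structural information: theory and applications, in: The Web Conference, 2021.

\bibitem{MRT} G.~Minello, L.~Rossi, A.~Torsello, On the von Neumann entropy of graphs, arXiv:1809.07533.

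\bibitem{NC} M.~A.~Nielsen, I.~L.~Chuang, \emph{Quantum Computation and Quantum Information}, Cambridge University Press, 2000.

\bibitem{WY} Y.~Wu, P.~Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inform. Theory 62 (2016) 3702--3720.

\end{thebibliography}

\end{document}
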